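# The Optimal Stopping-Time Law for Joint Policy Testing in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider certifying the signs of finitely many policy values, with error probability at most $\delta$, from one controlled trajectory of an unknown discounted Markov decision process (MDP). Let $L=\log(1/\delta)$. Wang and Ariu (2026) obtain expected sample complexity at most $(1+c(\mu,p)+o(1))T^\star(p)L$ under an ergodicity condition and a sufficiently small exploration floor $\mu$. We remove the slack and determine the optimal behavior at the next scale, $\sqrt L$. For every communicating kernel and every nondecreasing Lipschitz loss, the least achievable expected loss of

$$Z_\delta=\frac{\tau_\delta-T^\star(p)L}{\sqrt L}$$

converges to the value of a Brownian scheduling problem. We then give a tuning-free algorithm, PT-Loop, that meets a pathwise lower bound up to $o_{\mathbb P}(\sqrt L)$ on every communicating kernel. Whenever the optimal allocation is unique, and also at almost every kernel of each communicating support, its $Z_\delta$ converges to an explicit law. This law is stochastically smallest among all $\delta$-correct strategies. On those kernels, one algorithm is optimal up to $o(\sqrt L)$ for the mean and for every quantile.

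## 1. Introduction

A policy test uses interaction data to decide whether a given policy has positive value. In the joint problem of Wang and Ariu (2026), a single trajectory must settle this question for $J$ policies. They prove that $(T^\star(p)-o(1))L$ transitions are necessary on average. Their algorithm PT-ACE($\mu$) comes within a factor $1+c(\mu,p)$ of this bound. It requires the uniform policy to be irreducible and aperiodic, and the floor $\mu$ to lie below a threshold that depends on the unknown kernel.

Even an exact leading constant would leave much undetermined. The stopping time typically fluctuates on the scale $\sqrt L$. This scale governs both the probability of meeting a deadline and the cost of ties between target policies.

Appendix A illustrates this on a cycle. There PT-ACE($\mu$) loses a term linear in $L$. The optimal mean exceeds $T^\star L$ by a term of order $T^\star\sqrt{L\log J}$, whose constant we compute, and the optimal limit law is a function of the maximum of $J$ Gaussians.

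The difficulty is that estimation errors and navigation noise each cost order $\sqrt L$, as much as the term we want to identify. The learner must therefore collect data in an order that allows these errors to be undone later.

**Contributions.** First, we prove a pathwise lower bound. With high probability, any $\delta$-correct strategy that stops by time $L^2$ satisfies
$$\tau\ge T^\star L+\varphi(M_\tau)-O(\log L).$$
Here $M_\tau$ is the array of centered transition counts, and $\varphi$ is the directional derivative of a convex program.

Second, we determine the exact second-order benchmark at every communicating kernel, for the mean and for every other nondecreasing Lipschitz loss.

Third, we introduce PT-Loop. It has no floor parameter, does not need aperiodicity, and solves $O(\log L)$ allocation programs. It attains the pathwise bound up to $o_{\mathbb P}(\sqrt L)$ at every communicating kernel.

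Finally, we show that PT-Loop attains the benchmark for all these losses simultaneously at every *regular* kernel. Kernels with a unique optimal allocation are regular, and so is almost every kernel of each communicating support.

**Scope of the upper bound.** The results are asymptotic in $\delta$ for fixed $p$. Like PT-ACE, the algorithm needs a solver for the nonconvex infimum over alternatives. At irregular kernels, we attain the benchmark with a $\delta$-correct strategy tailored to $p$. There we show only that the mean of PT-Loop is within $O(\sqrt L)$ of optimal.

### 1.1. Related work

**Policy testing.** The closest work is Wang and Ariu (2026), whose model and characteristic time we adopt. Ariu et al. (2025) treat one policy under static sampling and develop a solver for the infimum over alternatives. R. Wang (2026) certifies policy improvement from logged episodes, with remainder $O(\sqrt{L\log L})$.

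**Pure exploration and navigation.** Max–min allocation goes back to Chernoff (1959) and Garivier and Kaufmann (2016). Al Marjani et al. (2021) added navigation constraints. Recent first-order optimality results cover episodic policy identification (Kone and Jamieson, 2026), uncontrolled Markov chains (Sethi et al., 2026), and general bandit models (Degenne and Serré, 2026).

**Beyond first order.** Dragalin et al. (2000) found square-root corrections involving Gaussian maxima for finitely many simple hypotheses. Liu and Song (2026) give second-order expansions for multiple testing. For independent observations without control, Li and Tan (2020) and Pan et al. (2021) obtain second-order optima under deadline constraints, and Deep and Agrawal (2026) prove a central limit theorem for a stopping time. Our setting adds control and unknown navigation constraints.

**Borrowed tools.** We use the decomposition of occupancies into recurrent classes (Puterman, 1994), mixture thresholds (Jonsson et al., 2020), the method of types (Csiszár, 1998), and directional derivatives of optimal values (Shapiro, 1991). Our schedules are multiparameter strategies in the spirit of Mandelbaum (1987). Repeatedly re-solving a deterministic relaxation is familiar from revenue management (Jasin and Kumar, 2012).

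## 2. Problem setup and lower bound

The state space $\mathcal S$ and action space $\mathcal A$ are finite. The rewards, discount $\gamma$, initial law $\rho$ and target policies $\pi^{(1)},\dots,\pi^{(J)}$ are known. Let $V_{q,j}$ be the discounted value of $\pi^{(j)}$ from $\rho$ under a kernel $q$. Let $\mathcal P_{\rm test}$ be the set of kernels for which all these values are nonzero, and let $\mathrm{Ans}(q)$ be their sign vector.

A strategy chooses actions along one trajectory, stops after $\tau$ transitions, and returns $\hat\imath$.

**Definition 2.1.** A strategy is $\delta$-probably correct ($\delta$-PC) if $\mathbb P_q(\tau<\infty,\ \hat\imath\ne\mathrm{Ans}(q))\le\delta$ for all $q\in\mathcal P_{\rm test}$.

### 2.1. Nontriviality and confusing alternatives

**Assumption 2.2.** At least two answers occur in $\mathcal P_{\rm test}$. The true kernel $p\in\mathcal P_{\rm test}$ is communicating, meaning that the state chain under uniform actions is irreducible.

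This assumption holds throughout. It is weaker than Assumptions 2.2 and 3.6 of Wang and Ariu.

For a sign vector $b$, let $\mathrm{Alt}(b)=\{q\in\mathcal P_{\rm test}:\mathrm{Ans}(q)\ne b\}$. Values are continuous in the kernel. Hence $\mathrm{Alt}(b)$ is relatively open, and $\mathrm{Alt}(\mathrm{Ans}(p))$ avoids a neighborhood of $p$.

### 2.2. Occupancies, evidence and characteristic time

We call $i=(s,a)\in\mathcal Z:=\mathcal S\times\mathcal A$ a *row*, and put $K=|\mathcal Z|$. For vectors and arrays, $|\cdot|$ is the $\ell_1$ norm. For an array $n(i,y)$ and a vector $w\in\mathbb R^{\mathcal Z}$, set

$$N(n)_i=\sum_y n(i,y),\qquad (w\otimes q)(i,y)=w_i\,q(y\mid i),$$
$$\partial n(s)=\sum_aN(n)_{sa}-\sum_i n(i,s),\qquad M(n)=n-N(n)\otimes p.$$

The transition counts $n_t$ at time $t$ satisfy $|n_t|=t$ and $|\partial n_t|\le2$. Under $p$, the process $M_t:=M(n_t)$ is a martingale. The cone of unnormalized stationary occupancies is
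$$\mathcal C_q=\{w\ge0:\partial(w\otimes q)=0\}.$$

For $n\ge0$, define
$$H_b(n)=\inf_{q\in\mathrm{Alt}(b)}\langle n,-\log q\rangle,\qquad \Lambda(n)=\max_q\langle n,\log q\rangle .$$
By openness, the infimum can be restricted to kernels of full support. So $H_b$ is finite, concave, nondecreasing, positively homogeneous and upper semicontinuous. Monotonicity and homogeneity give lower semicontinuity, so $H_b$ is continuous.

Let $E$ be the support of $p$. The *evidence* in $n\in\mathbb R_+^E$ is
$$G(n)=\langle n,\log p\rangle+H_{\mathrm{Ans}(p)}(n).$$
We set $G=-\infty$ on the rest of $\mathbb R^E$. The function $G$ is superadditive, and $G(w\otimes p)=\inf_q\sum_iw_i\mathrm{KL}(p_i\|q_i)$, with the infimum taken over alternatives. The characteristic time is

$$T^\star=T^\star(p)=\min\{|w|:\ w\in\mathcal C_p,\ G(w\otimes p)\ge1\}.\tag{1}$$

By homogeneity, this is the characteristic time of Wang and Ariu. Their Lemma B.3 shows that restricting alternatives to $\mathcal P_{\rm test}$ does not change the infimum.

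Let $\mathcal W=\mathcal W(p)$ be the compact convex set of minimizers in (1). Let $I$ be the union of their supports.

### 2.3. The cost of a fluctuation

Let $\mathcal X\subset\mathbb R^E$ consist of the arrays whose rows sum to zero. For $\xi\in\mathcal X$, define

$$\Theta(\xi)=\min\{|w|:\ w\ge0,\ \partial(w\otimes p+\xi)=0,\ G(w\otimes p+\xi)\ge1\},$$
$$\varphi(\xi)=\lim_{\epsilon\downarrow0}\frac{\Theta(\epsilon\xi)-T^\star}{\epsilon}.$$

Thus $\Theta(\xi)$ is the least total size of a balanced count array that has fluctuation $\xi$ and carries unit evidence. Lemma B.2 shows that $\varphi$ exists and is sublinear and Lipschitz.

For $i\in I$, let $\Xi_i$ be independent Brownian motions with covariance $\mathrm{diag}(p_i)-p_ip_i^\top$. For $i\notin I$, put $\Xi_i=0$. Write $\Xi(w)=(\Xi_i(w_i))_i$.

A *schedule* is a finite sequence $0=\sigma^0\le\sigma^1\le\dots\le\sigma^m$ of random points of $\mathcal C_p$ such that:

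- each $\sigma^k$ takes finitely many values;
- $\sigma^{k+1}$ is determined by the paths $\{\Xi_i(t):t\le\sigma_i^k\}$ and independent randomness;
- the endpoint $\sigma^{\rm end}:=\sigma^m$ lies in $\mathcal W$.

For a nondecreasing Lipschitz function $\psi$, put
$$\kappa_\psi(p)=\inf_{\text{schedules}}\mathbb E\,\psi\big(\varphi(\Xi(\sigma^{\rm end}))\big).$$

**Definition 2.3.** The kernel $p$ is *regular* if $\varphi(\xi)=\varphi(\xi')$ whenever $\xi,\xi'\in\mathcal X$ vanish outside $I$ and agree on every row $i$ for which $w_i$ is constant over $w\in\mathcal W$.

If $\mathcal W$ is a singleton, then $p$ is regular, however many policies or alternatives are tied. At a regular kernel, the variable
$$Z^\star:=\varphi(\Xi(w))$$
is the same for all $w\in\mathcal W$. Hence $\kappa_\psi=\mathbb E\psi(Z^\star)$.

### 2.4. Second-order lower bound

**Proposition 2.4 (Pathwise bound).** There is $C=C(p)$ such that, for every $\delta$-PC strategy, with probability $1-O(L^{-3})$, either $\tau>L^2$ or
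$$G(n_\tau)\ge L-C\log L\qquad\text{and}\qquad \tau\ge T^\star L+\varphi(M_\tau)-C\log L .$$

**Theorem 2.5 (Exact second-order benchmark).** For every nondecreasing Lipschitz $\psi$,
$$\lim_{\delta\to0}\ \inf_{\delta\text{-PC strategies}}\mathbb E_p\,\psi(Z_\delta)=\kappa_\psi(p).$$
In particular, the least expected sample complexity is $T^\star L+\kappa_{\rm id}(p)\sqrt L+o(\sqrt L)$.

**Proposition 2.6 (Almost every kernel is regular).** Fix a communicating support $E$. Lebesgue-almost every $p\in\mathcal P_{\rm test}$ with support $E$ is regular, and $T^\star$ is differentiable at $p$ among kernels with that support. Moreover $Z^\star\sim\mathcal N(0,v(p))$, where, for any $w\in\mathcal W$,
$$v(p)=\sum_{i:\,w_i>0}\frac{\mathrm{Var}_{y\sim p_i}\big[\nabla T^\star(p)(i,y)\big]}{w_i}.$$

The proofs are in Appendices D and E.

## 3. PT-Loop: planning, navigation, and certification

The strategy that attains Theorem 2.5 is designed with knowledge of $p$. We now construct one that is not.

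### 3.1. Design principles

**Navigation by loops.** A *loop* $o$ of a kernel $q$ is the set of rows used by a deterministic policy on one of its recurrent classes. Let $\alpha_o(q)$ be its stationary occupancy. Every $w\in\mathcal C_q$ can be written as $\sum_ox_o\alpha_o(q)$ with at most $K$ loops and weights $x_o>0$ (Lemma B.3). While a loop is followed, the navigation noise stays on that loop's rows, where later plans can offset it.

**Penalized replanning.** Each stage computes a short plan for reaching a target level of evidence. A quadratic penalty discourages reliance on poorly estimated rows. Early stages solve growing problems from zero counts. Later stages plan the completion of the actual trajectory.

**Quadratic commitment.** A loop of weight $x_o$ in a plan $w$ is followed for about $x_o^2/(2|w|)$ steps. This estimates it well enough for the next plan. If the loop has a vanishing share of the plan, only a vanishing fraction of its weight is executed. This is what reduces the irreversible loss to $o(\sqrt L)$.

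### 3.2. Stopping rule

After each transition, the algorithm stops and returns a maximizing $b$ if
$$\Lambda(n_t)+\max_bH_b(n_t)\ge L+K|\mathcal S|\log(t+1).\tag{2}$$
This is the usual generalized likelihood ratio test, written in terms of counts.

### 3.3. The algorithm

Set
$$h=\lceil L^{1/3}\rceil,\qquad\theta=1-\tfrac1{4K},\qquad L_k=\theta^{|k|}L,\qquad \bar k=\max\{k\ge0:L_k\ge h\}.$$
A *run* follows a loop, or the uniform policy, for a prescribed number of steps.

> **Algorithm 1 (PT-Loop).** Rule (2) is checked throughout.
>
> 1. Make a uniform run of length $h$, and let $\tilde n$ be its counts.
> 2. For $k=-\bar k,\dots,\bar k$:
>    - Put $\tilde N=N(\tilde n)$, $\tilde p_i=\tilde n(i,\cdot)/\tilde N_i$, $b=\mathrm{Ans}(\tilde p)$ and $Q_k(w)=\sum_iw_i^2/\tilde N_i$.
>    - If $k<0$, put $n=0$ and $\ell_k=(1-\theta)L_k$. If $k\ge0$, let $n$ be all counts so far and put $\ell_k=L$.
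>    - Let $w^k$ solve
>    $$\min_{w\in\mathcal C_{\tilde p}}\ |w|+\frac{Q_k(w)}{\sqrt{L_k}}\quad\text{subject to}\quad\Lambda(n)+\Lambda(w\otimes\tilde p)+H_b(n+w\otimes\tilde p)\ge\ell_k.\tag{3}$$
>    - Write $w^k=\sum_ox_o\alpha_o(\tilde p)$ with at most $K$ loops. For each loop, *travel* to one of its states using uniform actions. Then run it for $h+\lceil x_o^2/(2|w^k|)\rceil$ steps.
>    - Make a uniform run of length $h$. Replace $\tilde n$ by $\sqrt\theta\,\tilde n$ plus the counts of this stage's runs.
> 3. Use uniform actions until stopping.
>
> *Safeguard.* Go to step 3 if an instruction is undefined, a travel takes $h$ steps, or $|w^k|>L^2$.

Program (3) is convex, because $\Lambda(w\otimes\tilde p)$ is linear in $w$. Evaluating $H_b$ is the same infimum over alternatives that PT-ACE computes. The proofs tolerate bounded additive errors in the objective and constraint of (3). They also tolerate bounded underestimation of $H_b$ in (2).

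### 3.4. Main guarantee

**Theorem 3.1.** PT-Loop is $\delta$-PC. Under Assumption 2.2, the following hold as $\delta\to0$.

1. The variables $Z_\delta$ are bounded in mean square, so $\mathbb E_p\tau_\delta=T^\star L+O(\sqrt L)$. Moreover,
$$\tau_\delta=T^\star L+\varphi(M_{\tau_\delta})+o_{\mathbb P}(\sqrt L).$$
2. If $p$ is regular, then $Z_\delta$ converges in law to $Z^\star$, and $\mathbb E_p\psi(Z_\delta)\to\kappa_\psi(p)$ for every nondecreasing Lipschitz $\psi$. In particular,
$$\mathbb E_p\tau_\delta=T^\star L+\mathbb E[Z^\star]\sqrt L+o(\sqrt L).$$
3. If $p$ is regular, every family of $\delta$-PC strategies satisfies $\liminf_{\delta\to0}\mathbb P_p(Z_\delta>x)\ge\mathbb P(Z^\star>x)$ for all $x$.

The proof is in Appendix G. Let $\Phi$ be the standard normal distribution function. By Proposition 2.6, at almost every kernel the $\beta$-quantile of $\tau_\delta$ is
$$T^\star L+\Phi^{-1}(\beta)\sqrt{v(p)L}+o(\sqrt L),\qquad \beta\in(0,1).$$
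No $\delta$-PC strategy has a smaller second term.

## 4. Conclusion

We identified the $\sqrt{\log(1/\delta)}$ term of joint policy testing at every communicating kernel. At every regular kernel, a single algorithm attains the optimal limit law.

**Limitations.** We give no rate for the $o(\sqrt L)$ terms, and no polynomial-time method for evaluating $H_b$.

**Future directions.** We do not know whether one strategy can attain $\kappa_{\rm id}$ at all irregular kernels. Kernels with transient states are not covered.

## References

- Al Marjani, A., Garivier, A., and Proutiere, A. (2021). Navigating to the best policy in Markov decision processes. *NeurIPS*.
- Ariu, K., Wang, P.-A., Proutiere, A., and Abe, K. (2025). Policy testing in Markov decision processes. arXiv:2505.15342.
- Chernoff, H. (1959). Sequential design of experiments. *Ann. Math. Statist.*
- Csiszár, I. (1998). The method of types. *IEEE Trans. Inf. Theory*.
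- Deep, V. and Agrawal, S. (2026). Beyond first-order asymptotics in sequential mean testing. arXiv:2606.04520.
- Degenne, R. and Serré, G. (2026). The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.
- Dragalin, V., Tartakovsky, A., and Veeravalli, V. (2000). Multihypothesis sequential probability ratio tests, Part II. *IEEE Trans. Inf. Theory*.
- Federer, H. (1969). *Geometric Measure Theory*. Springer.
- Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *COLT*.
- Jasin, S. and Kumar, S. (2012). A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Math. Oper. Res.*
- Jonsson, A., et al. (2020). Planning in Markov decision processes with gap-dependent sample complexity. *NeurIPS*.
- Kone, C. and Jamieson, K. (2026). Optimal posterior sampling for policy identification in tabular Markov decision processes. arXiv:2605.03921.
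- Li, Y. and Tan, V. Y. F. (2020). Second-order asymptotics of sequential hypothesis testing. arXiv:2001.04598.
- Liu, J. and Song, Y. (2026). Sequential multiple testing: a second-order asymptotic analysis. arXiv:2603.04685.
- Mandelbaum, A. (1987). Continuous multi-armed bandits and multiparameter processes. *Ann. Probab.*
- Pan, J., Li, Y., and Tan, V. Y. F. (2021). Asymptotics of sequential composite hypothesis testing under probabilistic constraints. arXiv:2106.00896.
- Puterman, M. (1994). *Markov Decision Processes*. Wiley.
- Sethi, A., Sagar, K. S., Agrawal, S., Basu, D., and Karthik, P. N. (2026). Asymptotically optimal sequential testing with Markovian data. arXiv:2602.17587.
- Shapiro, A. (1991). Asymptotic analysis of stochastic programs. *Ann. Oper. Res.*
- Wang, P.-A. and Ariu, K. (2026). Adaptive joint testing of policies in discounted Markov decision processes. *ICML Workshop on Hypothesis Testing*.
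- Wang, R. (2026). The certification exponent: instance-optimal sequential certification of policy improvement from history dependent logs. arXiv:2610.24345.

## Appendix roadmap

Appendix A computes an example. Appendices B and C collect deterministic and probabilistic tools. Appendix D proves the benchmark, and Appendix E proves generic regularity. Appendix F analyzes the plans, and Appendix G proves the main theorem.

Throughout, $c$ and $C$ are positive constants that depend only on the instance and may change from line to line.

## A. A cycle on which the second-order term is explicit

Take $\mathcal S=\mathbb Z/J\mathbb Z$ with $J\ge2$, uniform $\rho$, and $0<z_0<z<1$. There are two actions:

- *wait* is a self-loop with reward $-c_\star$;
- *probe* has reward $1-c_\star$, stays in place with probability $z$, and otherwise advances one state.

Here $c_\star=(1-\gamma)/(J(1-\gamma z_0))$. Policy $j$ probes at state $j$ and waits elsewhere. This instance satisfies the assumptions of Wang and Ariu.

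For every kernel $q$,
$$JV_{q,j}\ge\frac1{1-\gamma q(j\mid j,\text{probe})}-\frac1{1-\gamma z_0},$$
with equality when the waiting rows are self-loops. So every alternative lowers some staying probability below $z_0$, and lowering one suffices.

Let $D$ be the Bernoulli divergence $\mathrm{kl}(z,z_0)$ and let $\beta=\log(z/z_0)$. Stationarity forces equal weights on the probe rows. The unique optimal allocation gives $1/D$ to each of them and nothing to waiting. Hence $T^\star=J/D$.

Let $\xi_j$ be the fluctuation in the number of stays at state $j$. Balance makes the number of advances the same at every state, say $(1-z)x$. The probe weights are then $x+\xi_j/(1-z)$, and the stays number $zx+\xi_j/(1-z)$.

By Lemma B.2(c), minimizers for $\Theta(\xi)$ approach the optimal allocation as $\xi\to0$. Near that allocation, the closest alternative sets one staying probability to $z_0$ and fits the other rows by maximum likelihood. Therefore
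$$G=Dx+\frac{\beta}{1-z}\min_j\xi_j+O(|\xi|^2),$$
$$\varphi(\xi)=\frac{T^\star\beta\max_j(-\xi_j)+\sum_j\xi_j}{1-z}.$$
With independent standard normals $g_j$, this gives
$$Z^\star\overset{d}{=}\sqrt{\frac z{(1-z)D}}\Big(T^\star\beta\max_jg_j-\sum_jg_j\Big).$$
Its mean is positive and has order $T^\star\sqrt{\log J}$.

On this instance, the slack of PT-ACE($\mu$) is not an artifact of its analysis. That algorithm waits with probability at least $\mu$ at each step. By the change-of-measure inequality in Lemma B.2 of Wang and Ariu, each probe row needs at least $\mathrm{kl}(\delta,1-\delta)/D$ expected visits. Its mean is therefore at least $(1-o(1))T^\star L/(1-\mu)$.

## B. Geometry of the evidence function

Call $v\ge0$ **$\Delta$-feasible for $(n,\ell)$** if
$$G(n+v\otimes p+e)\ge\ell-\Delta\quad\text{for some }e\in\mathbb R^E\text{ with }|e|\le\Delta .$$
Such relations can be added, and multiplied by nonnegative scalars. Changing $n+v\otimes p$ by $e'$ increases $\Delta$ by at most $|e'|$.

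Let $u_q$ be the stationary occupancy of the uniform policy under $q$, and put $u=u_p$.

**Lemma B.1 (Padding).**

(a) There is $c_0>0$ such that $G(\lambda u\otimes p+e)\ge c_0\lambda$ whenever $|e|\le c_0\lambda$.

(b) Let $g\in\mathbb R^{\mathcal S}$ sum to zero, and let $|g|+|e|\le\Delta$. Then some $z\ge0$ satisfies $|z|\le C\Delta$, $\partial(z\otimes p)=-g$ and $G(z\otimes p+e)\ge\Delta$.

(c) For each $v\in\mathbb R^{\mathcal Z}$, some $z\ge0$ satisfies $v+z\in\mathcal C_p$ and $|z|\le C(|\partial(v\otimes p)|+|v_-|)$, where $v_-$ is the negative part.

*Proof.* (a) The array $u\otimes p$ is interior to $\mathbb R_+^E$. Pinsker's inequality gives $G(u\otimes p)>0$. Apply continuity and homogeneity.

(b) Let $P$ be the state transition matrix under uniform actions. For $z_{sa}=x_s/|\mathcal A|$, we have $\partial(z\otimes p)=x(\mathrm{Id}-P)$. By irreducibility, this map is onto the zero-sum vectors. Take a preimage of $-g$ of norm at most $C|g|$, add a large multiple of $\Delta u$, and apply (a).

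(c) Apply (b) with $g=\partial(v\otimes p)$ and $e=-v_-\otimes p$. Finiteness of $G$ forces $z\ge v_-$. ∎

**Lemma B.2 (The perturbed program).**

(a) $\Theta$ is finite, convex and Lipschitz. The function $\varphi$ is sublinear and Lipschitz, and $\Theta\ge T^\star+\varphi$.

(b) If $\ell>0$, $|\partial n|\le\Delta$ and $G(n)\ge\ell-\Delta$, then
$$|n|\ge T^\star\ell+\varphi(M(n))-C\Delta.$$
In particular, if $v\in\mathcal C_p$ is $\Delta$-feasible for $(0,\ell)$, then $|v|\ge T^\star\ell-C\Delta$.

(c) Suppose $v_m$ is $o(1)$-feasible for $(0,1)$, $|v_m|\le T^\star+o(1)$, and $\partial(v_m\otimes p)\to0$. Then every limit point of $(v_m)$ lies in $\mathcal W$.

(d) There is $c_1>0$ with the following property. If $v\in\mathcal C_p$ is $c_1$-feasible for $(0,1)$ and $|v|\le T^\star+c_1$, then some point of $\mathcal W$ is supported in $\{i:v_i\ge c_1\}$.

*Proof.* (a) The constraints are closed and jointly convex in $(w,\xi)$. Lemma B.1(b), with $g=\partial\xi'$ and $e=\xi'$, gives $\Theta(\xi+\xi')\le\Theta(\xi)+C|\xi'|$. The remaining claims hold for the directional derivative of any convex Lipschitz function.

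(b) Take $z$ from Lemma B.1(b) with $g=\partial n$ and $e=0$. Then $(N(n)+z)/\ell$ is admissible for $\Theta(M(n)/\ell)$, and (a) applies. For the second claim, take $n=v\otimes p+e$. This array has $|\partial n|\le2\Delta$ and $|M(n)|\le2\Delta$.

(c) This follows from upper semicontinuity of $G$.

(d) Otherwise there are counterexamples $v_m$ with $c_1=1/m$. By (c), a subsequence converges to some $v\in\mathcal W$. The support of $v$ is eventually contained in $\{i:(v_m)_i\ge1/m\}$, a contradiction. ∎

**Lemma B.3 (Loops).** Every $w\in\mathcal C_q$ is a positive combination of at most $K$ loop occupancies. Suppose $q$ has support $E$ and is close to $p$. If $v=\sum x_o\alpha_o(p)$ and $v'=\sum x_o\alpha_o(q)$, then
$$|v'|=|v|,\qquad cv\le v'\le Cv,\qquad|v'\otimes q-v\otimes p|\le C|v\otimes(q-p)|.$$

*Proof.* By balance, every state reachable from a row of positive weight has a row of positive weight. Select one such row at each state of positive weight. The resulting chain has a recurrent class. Subtract from $w$ the largest multiple of its occupancy that keeps $w$ nonnegative. The support shrinks, so at most $K$ repetitions are needed.

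Loops depend only on the support of the kernel. Near $p$, the vector $\alpha_o(q)$ is a smooth function of the rows in $o$, and is bounded below on $o$. This gives $cv\le v'\le Cv$, and also
$$|\alpha_o(q)\otimes q-\alpha_o(p)\otimes p|\le C\max_{i\in o}|q_i-p_i|\le C|\alpha_o(p)\otimes(q-p)|.$$
Multiply by $x_o$ and sum. ∎

**Lemma B.4 (Transfer to a nearby kernel).** Let $q$ have support $E$ and be close to $p$. Let $v\in\mathcal C_p$ be $\Delta$-feasible for $(n,\ell)$. With $\lambda=C(\Delta+|v\otimes(q-p)|)$, some $v''\in\mathcal C_q$ satisfies
$$G(n+v''\otimes q)\ge\ell,\qquad|v''|\le|v|+\lambda,\qquad v''\le Cv+\lambda\mathbf 1.$$

*Proof.* Take $v''=v'+\lambda u_q$, with $v'$ from Lemma B.3. Let $e$ witness the feasibility of $v$. Then
$$n+v''\otimes q=(n+v\otimes p+e)+(\lambda u\otimes p+e'),$$
where
$$|e'|\le\Delta+C|v\otimes(q-p)|+\lambda|u_q\otimes q-u\otimes p|\le c_0\lambda.$$
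Apply superadditivity and Lemma B.1(a). ∎

**Lemma B.5 (Completing a trajectory).** Let $n$ be the counts of a trajectory under $p$, and let $0<R<\sqrt L$. Suppose $F\in\mathcal C_p$ is $\Delta$-feasible for $(0,L-R\sqrt L)$, and $N(n)\le F+\Delta\mathbf 1$. Then some $v\in\mathcal C_p$ is $C(\Delta+1)$-feasible for $(n,L)$ and satisfies
$$|n|+|v|\le|F|+R\sqrt L\;\Theta\!\Big(\frac{M(n)}{R\sqrt L}\Big)+C(\Delta+1),$$
$$|v-(F-N(n))|\le C\big(R\sqrt L+|M(n)|+\Delta+1\big).$$

*Proof.* Let $z$ be $R\sqrt L$ times a minimizer for the displayed value of $\Theta$. Put $v_0=F+z-N(n)$. Then
$$n+v_0\otimes p=F\otimes p+\big(z\otimes p+M(n)\big).$$
The last bracket is balanced and has evidence at least $R\sqrt L$. Hence $\partial(v_0\otimes p)=-\partial n$. Also $v_0\ge-\Delta\mathbf 1$. Apply Lemma B.1(c) to $v_0$, and use $|z|\le C(R\sqrt L+|M(n)|)$. ∎

## C. Concentration and stopping

**Lemma C.1 (Runs).** Consider a run on a loop $o$ of $p$, or a uniform run, whose length $m$ is fixed at its start. Let $\alpha=\alpha_o(p)$ or $\alpha=u$, respectively. Conditionally on the past, its counts satisfy
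$$\mathbb P\big(|n^{\rm run}-m\alpha\otimes p|>x\sqrt m\big)\le Ce^{-cx^2}.$$
Travel lengths have uniform exponential tails.

*Proof.* The Poisson equation is solvable for every finite irreducible chain, periodic or not. Its solution expresses each centered count as a martingale with bounded increments plus a bounded boundary term. Azuma's inequality gives the first claim, with uniform constants because there are finitely many loops. The second claim follows from irreducibility of the uniform chain. ∎

**Lemma C.2 (The stopping rule).**

(a) Rule (2) is $\delta$-PC under any sampling rule.

(b) Suppose that, at a stopping time $t$, the vector $0$ is $\Delta$-feasible for $(n_t,L)$, and all later actions are uniform. Then the conditional $m$-th moment of $(\tau-t)_+$ is at most $C_m(1+\Delta+\log(1+t))^m$. One can always take $\Delta=L+Ct$.

*Proof.* (a) Integrate the likelihood of the observed transitions against independent uniform priors on the rows. For a row with $N$ observations, the integral is the reciprocal of the product of $\binom{N+|\mathcal S|-1}{|\mathcal S|-1}$ and the multinomial coefficient. The multinomial coefficient times the maximal likelihood is at most one. So the mixture likelihood is at least $e^{\Lambda(n_t)}(t+1)^{-K|\mathcal S|}$.

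If $b$ is wrong for the true kernel $q$, then $H_b(n_t)\le-\langle n_t,\log q\rangle$. Returning $b$ therefore forces the ratio of the mixture likelihood to the $q$-likelihood to reach $1/\delta$. This ratio is a nonnegative supermartingale starting at one. Ville's inequality applies.

(b) Since $\Lambda(n)\ge\langle n,\log p\rangle$, the left side of (2) is at least $G(n_t)$. After $x$ uniform steps, the new counts are within $c_0x/2$ of $xu\otimes p$, except with probability $Ce^{-cx}$. If also $x\ge C(1+\Delta+\log(1+t))$, Lemma B.1(a) gives
$$G(n_{t+x})\ge L-\Delta+c_0x\ge L+K|\mathcal S|\log(t+x+1).$$
Integrate this tail bound. The last assertion follows from $G(n_t)\ge-Ct$. ∎

## D. The second-order benchmark

### D.1. Proof of Proposition 2.4

Let $x=(2|E|+3)\log L$. For each integer array $n\in\mathbb R_+^E$ with $|n|\le L^2$ and $G(n)<L-x$, choose an alternative $q$ with $\langle n,\log(p/q)\rangle<L-x$. The likelihood ratio of a trajectory depends only on its counts. Hence
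$$\mathbb P_p\big(\tau<\infty,\ n_\tau=n,\ \hat\imath=\mathrm{Ans}(p)\big)\le e^{L-x}\delta=e^{-x}.$$
There are at most $(L^2+1)^{|E|}$ such arrays. Summing, and adding the error probability $\delta$, proves the bound on $G(n_\tau)$. Lemma B.2(b) then gives the bound on $\tau$. ∎

### D.2. Stacks and coupling

Give each row $i$ an independent stack of i.i.d. next states with law $p_i$. The $x$-th visit to the row reads its $x$-th entry. Let $S_i(x)$ be the centered count vector of the first $x$ entries. For $x\in\mathbb N^{\mathcal Z}$, put $S(x)=(S_i(x_i))_i$. Then $M_t=S(N(n_t))$.

Fix a small $\eta>0$, a finite grid on $[0,T^\star]$ of mesh at most $\eta$, and a scale $L'$ with $|L'/L-1|\le2\eta$. For $i\in I$ and each grid interval $(t,t']$, pair the increments of $\Xi_i$ on that interval with the block of stack entries indexed by $(L't,L't']$.

By the central limit theorem, each pair can be coupled so that the centered block sum, divided by $\sqrt{L'}$, differs from the total Brownian increment by $o(1)$ in mean. Use independent couplings for different pairs. Either member of a pair can then be generated from the other using independent randomness.

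For any constant $C_1$, define
$$\omega=\sup\big\{|S(x)/\sqrt L-\Xi(w)|:\ w\in\mathcal W,\ |x/L-w|\le C_1\eta\big\}.$$
Then
$$\mathbb E\omega\le C\eta^{1/4}+o(1).\tag{4}$$
Indeed, the largest mismatch at grid points has mean $O(\eta)+o(1)$. By Doob's inequality, the oscillation of either normalized process over a window of length $O(\eta)$ has fourth moment $O(\eta^2)$. It suffices to consider $O(1/\eta)$ windows.

Below, $w^\circ\in\mathcal W$ is a fixed point with support $I$, which exists by convexity. Put $c^\circ=\min_{i\in I}w_i^\circ$.

### D.3. Lower bound in Theorem 2.5

Fix any family of $\delta$-PC strategies. Let $\mathcal E$ be the event that the conclusion of Proposition 2.4 holds and $|S_i(x)|\le L^{2/3}$ for all $i$ and $x\le2T^\star L$. By Hoeffding's inequality, $\mathbb P(\mathcal E^c)=O(L^{-3})$.

Call a path *timely* if it lies in $\mathcal E$ and $\tau\le T^\star L+L^{3/4}$. Define the compact convex set
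$$\mathcal D=\{v\in\mathcal C_p:\ v\le w\text{ for some }w\in\mathcal W\}.$$
Uniformly over timely paths,
$$\mathrm{dist}(N(n_\tau)/L,\mathcal W)=o(1),\qquad\max_{t\le\tau}\mathrm{dist}(N(n_t)/L,\mathcal D)=o(1).\tag{5}$$
The first claim is Lemma B.2(c). For the second, every limit point lies in $\mathcal C_p$ and is dominated by a point of $\mathcal W$.

We construct a schedule that stays slightly ahead of a simulation of the strategy. Choose an integer $m\ge8T^\star/(\eta c^\circ)$ and put $\epsilon=\eta c^\circ/(8m)$. Use the coupling with $L'=L/(1-\eta)$ and mesh at most $\min(\eta,\eta c^\circ/4)$. The stacks outside $I$ serve as independent randomness.

For $0\le k\le m$, let $t_k=\lfloor kT^\star L/m\rfloor\wedge\tau$ and $v^k=N(n_{t_k})/L$. Let $d^k$ be a nearest point to $v^k$ in a fixed finite $\epsilon$-net of $\mathcal D$. Set
$$\sigma^{k+1}=(1-\eta)d^k+\eta\,\frac{m+k}{2m}\,w^\circ\in\mathcal D .$$
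End at $(1-\eta)w+\eta w^\circ$, where $w\in\mathcal W$ is a fixed choice with $w\ge d^m$.

On timely paths with $L$ large, (5) gives $|d^k-v^k|\le2\epsilon$. This has two consequences.

- The sequence is nondecreasing, because $d^{k+1}\ge d^k-4\epsilon$ on $I$ and $4\epsilon=\eta c^\circ/(2m)$.
- On $I$ we have $\sigma^{k+1}\ge(1-\eta)v^{k+1}+\eta c^\circ/4$ for $k<m$, because $|v^{k+1}-v^k|\le T^\star/m+1/L$.

By the second point, the Brownian paths up to $\sigma^{k+1}$ supply all blocks needed to simulate the strategy until $t_{k+1}$. On any path where the simulation requests an unavailable block, or monotonicity fails, end instead at a fixed point of $\mathcal W$ above the current point. This defines a schedule on all paths.

On timely paths, $|\tau-t_m|=o(L)$ and $|w-d^m|=T^\star-|d^m|\le3\epsilon$. Hence $|\sigma^{\rm end}-N(n_\tau)/L|\le C\eta$, and Proposition 2.4 gives
$$Z_\delta\ge\varphi(\Xi(\sigma^{\rm end}))-C\omega-o(1).$$
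On the rest of $\mathcal E$ we have $Z_\delta>L^{1/4}$. On $\mathcal E^c$ we have $Z_\delta\ge-T^\star\sqrt L$. Since $\sup_{w\in\mathcal W}|\Xi(w)|$ is square integrable, (4) yields
$$\mathbb E\big(\varphi(\Xi(\sigma^{\rm end}))-Z_\delta\big)_+\le C\eta^{1/4}+o(1).$$
Therefore $\liminf\mathbb E\psi(Z_\delta)\ge\kappa_\psi-C\,\mathrm{Lip}(\psi)\,\eta^{1/4}$. Let $\eta\downarrow0$. ∎

### D.4. Upper bound in Theorem 2.5

Fix a schedule, $R>0$ and a small $\eta$. Use the coupling with $L'=(1-2\eta)L$ and a grid containing every possible coordinate of the schedule. The following strategy stops by rule (2), so it is $\delta$-PC.

1. For successive $k$, compute $\sigma^{k+1}$ from Brownian paths generated from the blocks already read. Decompose $(1-\eta)L(\sigma^{k+1}-\sigma^k)$ into loops of $p$. Travel to each loop and run it for its full weight, rounded up.
2. Let $n$ be the resulting counts. Apply Lemma B.5 with $F=(1-\eta)L\sigma^{\rm end}+(\eta L-R\sqrt L)w^\circ$ and $\Delta=L^{1/5}$. Execute the resulting $v$ in the same way.
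3. Use uniform actions from then on. Also switch to them if an instruction is undefined, or at time $2T^\star L$.

Consider the event that all travels are shorter than $L^{1/10}$ and all run deviations are at most $L^{3/5}$. By Lemma C.1, its complement has superpolynomially small probability. Lemma C.2(b) gives $\mathbb E\tau^2=O(L^2)$, so the complement contributes $o(1)$ to $\mathbb E\psi(Z_\delta)$.

On this event, the row counts on reaching $\sigma^k$ are $(1-\eta)L\sigma^k+o(L)$. They dominate $L'\sigma^k$, since $\sigma^k$ takes finitely many values. Step 1 is therefore well defined.

In step 2, $N(n)\le F$ on $I$, and only travels visit rows outside $I$. Lemma B.5 therefore applies. It gives $|v|\le C\eta L$, so the time limit is not reached.

After $v$ is executed, $0$ is $\Delta'$-feasible for the current counts and level $L$. By Lemma C.1, the mean of $\Delta'$ on this event is at most $C\sqrt{\eta L}+o(\sqrt L)$. Lemmas B.5 and C.2(b), together with (4), give
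$$\limsup_{\delta\to0}\mathbb E\psi(Z_\delta)\le\mathbb E\psi\Big(R\big[\Theta(\Xi(\sigma^{\rm end})/R)-T^\star\big]\Big)+C\,\mathrm{Lip}(\psi)\,\eta^{1/4}.$$
Let $\eta\downarrow0$. Then let $R\to\infty$, using dominated convergence. Finally take the infimum over schedules. ∎

## E. Proof of Proposition 2.6

The kernels in $\mathcal P_{\rm test}$ with support $E$ form an open subset of an affine space with direction $\mathcal X$. For such a kernel $q$ near $p$,
$$\inf_{q'\in\mathrm{Alt}(\mathrm{Ans}(q))}\sum_iw_i\mathrm{KL}(q_i\|q_i')=G(w\otimes q)+\sum_iw_i\mathrm{KL}(q_i\|p_i).$$
Lemma B.4 therefore gives $T^\star(q)\le T^\star(p)+C|q-p|$.

For $w\in\mathcal W(q)$, the array $w\otimes q$ is balanced and has evidence at least $1-C|q-p|^2$. Lemma B.2(b) gives
$$T^\star(q)\ge T^\star(p)+\varphi(w\otimes(q-p))-C|q-p|^2.\tag{6}$$

Stepanov's theorem states that a function with a finite pointwise Lipschitz constant everywhere on an open Euclidean set is differentiable almost everywhere (Federer, 1969). By the two bounds above, it applies to $T^\star$.

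By Lemma B.2(c), the map $q\mapsto\mathcal W(q)$ is upper semicontinuous. Its support functions are thus Borel, so the map is Borel for the Hausdorff metric. By Lusin's theorem, countably many compact sets on which $\mathcal W$ is continuous cover almost every kernel. Hence almost every $p$ is a differentiability point of $T^\star$ and a Lebesgue density point of one of these sets containing it.

Fix such a $p$, a direction $\xi\in\mathcal X$, and $w\in\mathcal W(p)$. By density, that compact set contains points $q_m=p+\epsilon_m\xi_m$ with $\epsilon_m\downarrow0$ and $\xi_m\to\xi$. By continuity, there are $w_m\in\mathcal W(q_m)$ converging to $w$. Then (6) gives
$$\langle\nabla T^\star,\xi\rangle\ge\varphi(w\otimes\xi).$$
The same holds for $-\xi$. Since $\varphi(\xi')+\varphi(-\xi')\ge0$ for every $\xi'$, we obtain
$$\varphi(w\otimes\xi)=\langle\nabla T^\star,\xi\rangle\qquad\text{for all }w\in\mathcal W,\ \xi\in\mathcal X.$$

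Taking $w=w^\circ$ shows that $\varphi(\xi)=\sum_{i\in I}\langle\nabla_iT^\star,\xi_i\rangle/w_i^\circ$ for arrays supported on $I$. Taking any other $w\in\mathcal W$ shows that $w_i=w_i^\circ$ whenever the $i$-th linear form is nonzero. This proves regularity. The variance formula follows from independence of the $\Xi_i$. ∎

## F. Planning analysis for PT-Loop

In this appendix the sampler continues after $\tau$, and $j,k$ index stages. Step 1 of the algorithm counts as stage $-\bar k-1$.

### F.1. The noise level

Let $\varepsilon_k$ be the maximum of the following quantities:

- the number $1$;
- the travel lengths in stage $k$;
- the deviations $|n^{\rm run}-m\alpha\otimes p|/\sqrt m$ of the stage's uniform runs and of its runs on loops of $p$.

Put
$$B=\max_k\frac{\varepsilon_k}{1+|k|},\qquad B_k=(1+|k|)B.$$
By Lemma C.1, for every $m\ge2$ and uniformly in $L$,
$$\mathbb EB^m\le\sum_k\frac{\mathbb E\varepsilon_k^m}{(1+|k|)^m}\le C_m.\tag{7}$$

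The rest of this appendix is deterministic. We assume that **$B\le L^{1/100}$ and $L$ is large**. Then $B_k\le L^{1/50}$, while $L_k\ge h\ge L^{1/3}$ for $|k|\le\bar k$. The estimates are established stage by stage, and they show that the safeguard is never triggered.

Let $n^k$ be the counts at the start of stage $k$, and put $t_k=|n^k|$. Write $n^{\rm end}=n^{\bar k+1}$ and $t_{\rm end}=|n^{\rm end}|$. For the plan $w^k=\sum x_o\alpha_o(\tilde p)$, define
$$\bar w^k=\sum_ox_o\alpha_o(p),\qquad a^k=\sum_o\frac{x_o^2}{2|w^k|}\alpha_o(p),\qquad Y_k=|w^k|+\frac{Q_k(w^k)}{\sqrt{L_k}}.$$
Thus $\bar w^k$ is the plan under the true kernel, $a^k$ is its executed part, and $Y_k$ is the value of (3). Both vectors lie in $\mathcal C_p$, and
$$a^k\le\bar w^k/2,\qquad |a^k|\ge|w^k|/(2K).$$
If $w^k=0$, ratios with denominator $|w^k|$ are read as zero.

### F.2. Estimation and one planning step

**Lemma F.1.** At stage $k$, the estimate $\tilde p$ has support $E$ and satisfies $|\tilde p-p|=o(1)$. For $v\ge0$ and $-\bar k\le j<k$,

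$$|v\otimes(\tilde p-p)|\le CB_k\sqrt{Q_k(v)},\tag{8}$$
$$\tilde N_i\ge ch,\qquad\tilde N_i\ge c\,\theta^{(k-j)/2}\frac{(\bar w_i^j)^2}{|w^j|},\qquad Q_k(\bar w^j)\le C\theta^{-(k-j)/2}|w^j|,\tag{9}$$
$$|n^{k+1}-n^k-a^k\otimes p|\le C\big(h+B_k\sqrt{|w^k|}\big),\tag{10}$$
$$0\le\Lambda(n^k)-\langle n^k,\log p\rangle\le\sqrt{L_k}.\tag{11}$$

*Proof.* By induction, all earlier loops are loops of $p$. A run of length $m\ge h$ in stage $j$ visits each of its rows at least $cm$ times, since $B_j=o(\sqrt h)$. Its fluctuation $M(n^{\rm run})$ is supported on those rows and has norm at most $2B_j\sqrt m$. Its weight in $\tilde n$ at stage $k$ is $\theta^{(k-1-j)/2}$. Summing over runs gives
$$\sqrt{\tilde N_i}\,|\tilde p_i-p_i|=\frac{|M(\tilde n)_i|}{\sqrt{\tilde N_i}}\le C\sum_{j<k}\theta^{(k-j)/4}B_j\le CB_k.$$
Cauchy–Schwarz now gives (8). The latest uniform run gives $\tilde N_i\ge ch$, and hence the claims about $\tilde p$.

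If $\bar w_i^j>0$, some loop of stage $j$ containing $i$ has $x_o\ge\bar w_i^j/K$. Its run gives the rest of (9). Summing the run deviations, added lengths and travels gives (10).

The function $n\mapsto\Lambda(n)-\langle n,\log p\rangle$ is subadditive. Since $\mathrm{KL}\le\chi^2$, it is at most $C\sum_i|M(n)_i|^2/N(n)_i$. Each run or travel in stage $j$ therefore contributes at most $CB_j^2$. The total is $O(L^{1/25}\log L)\le L^{1/6}$, which proves (11). ∎

**Lemma F.2.** Let $(n,\ell_k)$ be the input of program (3) at stage $k$.

(a) If $v\in\mathcal C_p$ is $\Delta$-feasible for $(n,\ell_k)$, then (3) is feasible and
$$Y_k\le|v|+C\Big(\Delta+\frac{\Delta^2}{h\sqrt{L_k}}+\frac{Q_k(v)}{\sqrt{L_k}}+B_k^2\sqrt{L_k}\Big).$$

(b) The vector $\bar w^k$ is $\Delta_k$-feasible for $(n,\ell_k)$, where
$$\Delta_k=C\big(B_k\sqrt{Q_k(w^k)}+\sqrt{L_k}\big).$$

*Proof.* The constraint function in (3) equals
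$$G(n+w\otimes\tilde p)+\big[\Lambda(n)-\langle n,\log p\rangle\big]+\sum_iw_i\mathrm{KL}(\tilde p_i\|p_i).\tag{12}$$

(a) The last two terms of (12) are nonnegative. So the vector $v''$ of Lemma B.4, with $q=\tilde p$, is admissible. By (8), its padding satisfies
$$\lambda\le C\Delta+CB_k\sqrt{Q_k(v)}\le C\Big(\Delta+\frac{Q_k(v)}{\sqrt{L_k}}+B_k^2\sqrt{L_k}\Big).$$
Since $\tilde N_i\ge ch$ and $B_k^2\le h$,
$$Q_k(v'')\le CQ_k(v)+C\lambda^2/h\le CQ_k(v)+C\Delta^2/h.$$
Evaluate the objective at $v''$.

(b) By (11), the last two terms of (12) total at most $\sqrt{L_k}+C|w^k\otimes(\tilde p-p)|$. By Lemma B.3,
$$|w^k\otimes\tilde p-\bar w^k\otimes p|\le C|w^k\otimes(\tilde p-p)|.$$
Apply (8) to both bounds. ∎

### F.3. Summable losses

Put $r_k=B_k^2\sqrt{L_k}+h$. Then $r_k\le2L_k$ and $\sum_kr_k\le CB^2\sqrt L$.

**Proposition F.3.**

(a) For $k<0$, we have $Y_k\le T^\star\ell_k+CB_k^2\sqrt{L_k}$ and $\Delta_k\le CB_k^2\sqrt{L_k}$.

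(b) $t_0+Y_0\le T^\star L+CB^2\sqrt L$.

(c) For $0\le k\le\bar k$, we have $Y_k\le CL_k$ and $t_{k+1}+Y_{k+1}\le t_k+Y_k+Cr_k$, with $Y_{\bar k+1}:=0$.

(d) The vector $0$ is $Ch$-feasible for $(n^{\rm end},L)$.

*Proof.* **(a)** We show by induction that, for every $k\le0$,
$$\text{some }v_*\in\mathcal W\text{ satisfies }Q_k(v_*)\le C/L_k.\tag{13}$$
At $k=-\bar k$, this holds because $\tilde N_i\ge ch\ge c\theta L_k$.

Assume (13) at some $k<0$. Lemma F.2(a), with $v=\ell_kv_*$ and $\Delta=0$, gives the bound on $Y_k$. Lemmas F.2(b) and B.2(b) give $|w^k|\ge T^\star\ell_k-C\Delta_k$. Subtracting,
$$\frac{Q_k(w^k)}{\sqrt{L_k}}\le CB_k^2\sqrt{L_k}+CB_k\sqrt{Q_k(w^k)}.$$
Thus $Q_k(w^k)\le CB_k^2L_k$, which gives the bound on $\Delta_k$.

Since $B_k^2/\sqrt{L_k}\to0$ uniformly, Lemma B.2(d) applies to $\bar w^k/\ell_k$. It yields a point of $\mathcal W$ supported on rows where $\bar w_i^k\ge c_1\ell_k$. By (9), these rows have $\tilde N_i\ge cL_{k+1}$ at the next stage. This proves (13) at $k+1$. The new constant does not depend on the previous one, so constants do not grow along the induction.

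**(b)** Note that $\sum_{j<0}\ell_j\le\theta L$. With $v_*$ from (13) at $k=0$, take
$$v=\sum_{j<0}(\bar w^j-a^j)+\Big(L-\sum_{j<0}\ell_j\Big)v_*.$$
By (a) and (10), this vector is $CB^2\sqrt L$-feasible for $(n^0,L)$, and $t_0+|v|\le T^\star L+CB^2\sqrt L$. By (9) and (13),
$$\sqrt{Q_0(v)}\le C\sqrt L\sum_{j<0}\theta^{|j|/4}+C\sqrt L\le C\sqrt L.$$
Apply Lemma F.2(a), using $B^2\le h$.

**(c)** For $k<\bar k$, take $v=\bar w^k-a^k$. By (9), $Q_{k+1}(v)\le C|w^k|$. By (10), $v$ is $\Delta$-feasible for $(n^{k+1},L)$ with
$$\Delta=C\Big(B_k\sqrt{Q_k(w^k)}+\sqrt{L_k}+h+B_k\sqrt{|w^k|}\Big).$$
Insert this into Lemma F.2(a). Young's inequality and $B_k^2/h\to0$ give
$$Y_{k+1}\le|w^k|-|a^k|+\frac{Q_k(w^k)}{2\sqrt{L_k}}+C\frac{|w^k|}{\sqrt{L_k}}+Cr_k.\tag{14}$$

Since $|a^k|\ge|w^k|/(2K)$, it follows that $Y_{k+1}\le(1-\frac1{3K})Y_k+CL_k$. We have $Y_0\le CL$ and $1-\frac1{3K}<\theta$. Hence $Y_k\le CL_k$ for all $k\ge0$.

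Now (14) gives $Y_{k+1}\le Y_k-|a^k|+Cr_k$, which also holds trivially at $k=\bar k$. By (10), $t_{k+1}\le t_k+|a^k|+Cr_k$. Add these two inequalities.

**(d)** We have $L_{\bar k}\le h/\theta$. By (c), $|w^{\bar k}|\le Ch$ and $Q_{\bar k}(w^{\bar k})\le Ch^{3/2}$. Thus $\Delta_{\bar k}\le Ch$. Also $|n^{\rm end}-n^{\bar k}|\le Ch$ by (10). Apply Lemma F.2(b). ∎

### F.4. Early losses can be undone

**Proposition F.4.** For each fixed $\bar B$, uniformly over paths with $B\le\bar B$,
$$t_{\rm end}\le T^\star L+\varphi(M(n^{\rm end}))+o(\sqrt L).$$

*Proof.* It suffices to show that every sequence of such paths with $L\to\infty$ has a subsequence along which the bound holds. Below, $O(\cdot)$ and $o(\cdot)$ may depend on $\bar B$ and on parameters held fixed. Constants written $C$ do not.

By a diagonal argument, we may assume that the following hold for each fixed integer $j$:

- the list of loops in stage $j$ is eventually constant;
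- their weights, divided by $L$, converge;
- if $j\ge0$, then $M(n^j)/\sqrt L$ converges.

Put $A^k=\sum_{j<k}a^j$. Let $w_\infty^j$, $a_\infty^j$ and $A_\infty^k$ be the limits of $\bar w^j/L$, $a^j/L$ and $A^k/L$. Since $|w^j|\le C\theta^{|j|}L$, dominated convergence gives $A_\infty^k=\sum_{j<k}a_\infty^j$.

The vectors $a_\infty^j$ and $w_\infty^j$ have the same support, and $a_\infty^j\le w_\infty^j/2$. Let $I_k$ be the support of $A_\infty^k$.

**Step 1: the limiting plans are optimal.** For $j<0$, Proposition F.3(a) and Lemma B.2(c) give
$$w_\infty^j\in(1-\theta)\theta^{|j|}\mathcal W.$$

Fix $j\ge0$. By (10), $n^j=A^j\otimes p+O(\sqrt L)$. Hence $A^j+\bar w^j$ is $(\Delta_j+O(\sqrt L))$-feasible for $(0,L)$. Lemma B.2(b) and Proposition F.3 give
$$T^\star L-C\Delta_j-O(\sqrt L)\le|A^j+\bar w^j|\le T^\star L+O(\sqrt L)-\frac{Q_j(w^j)}{\sqrt{L_j}}.$$
By the definition of $\Delta_j$, this forces $Q_j(w^j)=O(L)$ and $\Delta_j=O(\sqrt L)$. Consequently,
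$$A^j+\bar w^j\ \text{ is }O(\sqrt L)\text{-feasible for }(0,L)\text{ and has norm at most }T^\star L+O(\sqrt L).\tag{15}$$
In particular, $A_\infty^j+w_\infty^j\in\mathcal W$.

**Step 2: there is room to adjust on $I_k$.** We construct, for each $k\ge0$, a point $g^k\in\mathcal W$ with support $I_k$ and with $g^k>A_\infty^k$ on $I_k$.

Take $g^0=\theta^{-1}\sum_{j<0}w_\infty^j$. It is a convex combination of points of $\mathcal W$, and $g^0\ge2A_\infty^0$. For $k\ge1$ and any $\epsilon\in(0,1/2)$, take
$$g^k=(1-\epsilon)\big(A_\infty^{k-1}+w_\infty^{k-1}\big)+\epsilon g^{k-1}.$$
The required properties follow from
$$(\tfrac12-\epsilon)w_\infty^{k-1}+\epsilon\big(g^{k-1}-A_\infty^{k-1}\big)\ \le\ g^k-A_\infty^k\ \le\ w_\infty^{k-1}+\epsilon g^{k-1}.\tag{16}$$

From now on fix $k\ge1$. The value of $\epsilon$ in $g^k$ is chosen in Step 5.

**Step 3: commitments outside $I_k$ cost $o(\sqrt L)$.** For $j<k$, let $\zeta_j\in[0,1]$ be the largest share $x_o/|w^j|$ among the stage-$j$ loops not contained in $I_k$. Put $\zeta_j=0$ if there are none.

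Such loops have zero limiting weight. Also $w_\infty^j\ne0$. For $j<0$ this follows from Step 1. For $j\ge0$ it follows from $|w_\infty^j|=|g^j|-|A_\infty^j|>0$. Hence $\zeta_j\to0$ for each fixed $j$.

The quadratic commitment rule gives $a^j\le\zeta_j\bar w^j$ outside $I_k$. Define
$$f=\sum_{j<0}\zeta_j\bar w^j+\sum_{0\le j<k}\zeta_j(A^j+\bar w^j),\qquad\ell_f=\sum_{j<k}\zeta_j\ell_j.$$
Then $f\ge A^k$ outside $I_k$.

Use Proposition F.3(a), (15) and (9), with dominated convergence in $j$. They show that $f$ is $o(\sqrt L)$-feasible for $(0,\ell_f)$, and that
$$\ell_f=o(L),\qquad|f|\le T^\star\ell_f+o(\sqrt L),\qquad\sqrt{Q_k(f)}=o(\sqrt L).$$
For the last bound, the dominating series is $O(\sqrt L)\sum_{j<0}\theta^{|j|/4}$.

Before stage $k$, rows outside $I_k$ are visited only during travels, uniform runs, and runs on loops not contained in $I_k$. In stage $j$, these last runs have length at most $h+1+C\zeta_jL_j$. Hence, for $i\notin I_k$,
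$$N(n^k)_i\le A_i^k+O(h\log L)+C\sum_{j<k}B_j\sqrt{\zeta_jL_j}\le f_i+o(\sqrt L).\tag{17}$$

**Step 4: a nearly optimal completion exists.** Fix $\eta>0$. Since $M(n^k)/\sqrt L$ converges and $\Theta$ is Lipschitz, there is a fixed $R$ such that, eventually,
$$R\sqrt L\;\Theta\!\Big(\frac{M(n^k)}{R\sqrt L}\Big)\le T^\star R\sqrt L+\varphi(M(n^k))+\eta\sqrt L.$$

Put $F=(L-\ell_f-R\sqrt L)g^k+f$. This vector is $o(\sqrt L)$-feasible for $(0,L-R\sqrt L)$. It eventually dominates $N(n^k)$ on $I_k$, by Step 2. Outside $I_k$, it does so up to $o(\sqrt L)$, by (17).

Lemma B.5 yields $v\in\mathcal C_p$ that is $o(\sqrt L)$-feasible for $(n^k,L)$ and satisfies
$$t_k+|v|\le T^\star L+\varphi(M(n^k))+\eta\sqrt L+o(\sqrt L).\tag{18}$$

**Step 5: this completion has a small penalty.** By Lemma B.5 and (16),
$$v\le\bar w^{k-1}+f+\big(\epsilon T^\star+o(1)\big)L\,\mathbf 1_{I_k}+O(\sqrt L)\,\mathbf 1.$$
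By (9), there is $c_k>0$, independent of $\epsilon$, such that eventually $\tilde N_i\ge c_kL$ on $I_k$. Also $\tilde N_i\ge ch$ on every row. Therefore
$$\sqrt{Q_k(v)}\le C\sqrt{L_k}+C\epsilon\sqrt{L/c_k}+o(\sqrt L).$$
Choose $\epsilon$ small enough that $Q_k(v)\le CL_k$ eventually. Lemma F.2(a) and (18) give
$$t_k+Y_k\le T^\star L+\varphi(M(n^k))+\eta\sqrt L+Cr_k+o(\sqrt L).$$

**Step 6: the later stages cost little.** Proposition F.3(c) and (10) give
$$t_{\rm end}\le t_k+Y_k+C\sum_{j\ge k}r_j,\qquad|M(n^{\rm end})-M(n^k)|\le C\sum_{j\ge k}r_j.$$
Since $\varphi$ is Lipschitz,
$$\limsup\frac{t_{\rm end}-T^\star L-\varphi(M(n^{\rm end}))}{\sqrt L}\le\eta+C\bar B^2\sum_{j\ge k}(1+j)^2\theta^{j/2}.$$
Let $\eta\downarrow0$ and $k\to\infty$. ∎

## G. Proof of Theorem 3.1

Correctness is Lemma C.2(a).

### G.1. Moment bound

On $\{B\le L^{1/100}\}$, Proposition F.3 gives $t_{\rm end}\le T^\star L+CB^2\sqrt L$. On the same event, Proposition F.3(d) and Lemma C.2(b) show that $(\tau-t_{\rm end})_+$ has conditional second moment $O(h^2)$.

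On every path, the safeguard ensures that step 3 starts by time $CL^3$. Lemma C.2(b) then gives $\mathbb E\tau^4=O(L^{12})$. By (7), $\mathbb P(B>L^{1/100})$ decays faster than every power of $L$. Cauchy–Schwarz and (7) now show that $\mathbb E(Z_\delta)_+^2$ is bounded.

For the negative part, Proposition 2.4 gives
$$(Z_\delta)_-\le C\max_{t\le T^\star L}|M_t|/\sqrt L+o(1)$$
outside an event of probability $O(L^{-3})$. On that event, $(Z_\delta)_-\le T^\star\sqrt L$. Doob's inequality completes the mean-square bound.

### G.2. Pathwise expansion

The variables $B$ are tight by (7). Proposition F.4 therefore gives
$$\tau\le T^\star L+\varphi(M_{t_{\rm end}})+o_{\mathbb P}(\sqrt L).$$

By G.1, both $\tau$ and $t_{\rm end}$ lie within $L^{3/4}$ of $T^\star L$ with probability tending to one. By Doob's inequality, $M_t$ oscillates by $O_{\mathbb P}(L^{3/8})$ over this deterministic window. We may thus replace $M_{t_{\rm end}}$ by $M_\tau$. Proposition 2.4 supplies the reverse inequality, which proves part 1.

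### G.3. Limit law and optimality

Let $p$ be regular, and fix $w\in\mathcal W$. By (5), the distance from $N(n_\tau)/L$ to $\mathcal W$ tends to zero in probability.

Consider a row $i$ whose coordinate is constant over $\mathcal W$. This includes every row outside $I$. For such a row, $N(n_\tau)_i/L\to w_i$ in probability. Kolmogorov's maximal inequality gives
$$(M_\tau)_i=S_i(\lfloor Lw_i\rfloor)+o_{\mathbb P}(\sqrt L).$$
Replace these rows using the Lipschitz property of $\varphi$. Replace the remaining rows using regularity. This gives
$$Z_\delta=\varphi\big(S(\lfloor Lw\rfloor)/\sqrt L\big)+o_{\mathbb P}(1).$$

By the central limit theorem, the right side converges in law to $\varphi(\Xi(w))=Z^\star$. The mean-square bound gives $\mathbb E\psi(Z_\delta)\to\mathbb E\psi(Z^\star)=\kappa_\psi$. This proves part 2.

For part 3, apply Theorem 2.5 to $\psi(z)=\min\{1,(z-x)_+/\epsilon\}$ and let $\epsilon\downarrow0$. ∎
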